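# The Spectrum of the Point Cloud Laplacian When Its Local Meshes Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PCD Laplace operator of Belkin, Sun and Wang converges pointwise on arbitrary dense samples of a manifold, although each of its rows comes from a different local mesh. We ask whether its spectrum survives the disagreement between these meshes. In general it does not: on every closed surface in $\mathbb R^3$, the whole spectrum can be repeated any prescribed number of times. On separated $\varepsilon$-samples the spectrum converges for bandwidths $t\gg\varepsilon^{4/3}$, and the best rate is $\varepsilon^{4/5}$. Both exponents are sharp. On a generic surface in $\mathbb R^3$, curvature makes the disagreements cancel in pairs. Up to a logarithm, the critical bandwidth then drops to $\varepsilon^{3/2}$ and the rate improves to $\varepsilon$. The exponent $3/2$ cannot be improved on any such surface, even with exact tangent planes.

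## 1 Introduction

Many uses of the Laplace-Beltrami operator in data analysis and geometry processing go through its eigenvalues and eigenfunctions. When a manifold is known only through a sample, one therefore wants a matrix with the right spectrum. This is a different requirement from acting correctly on each fixed smooth function.

The point cloud data (PCD) Laplace operator of Belkin, Sun and Wang [2] meets the second requirement on every sufficiently dense sample. Each point triangulates its neighbors in its own approximate tangent plane, and integrates a Gaussian kernel over this private mesh. No global mesh is needed. In exchange, two points may assign different volumes to a common neighbor, so the matrix need not be self-adjoint in any inner product.

In this paper we determine what this disagreement does to the spectrum.

**Prior work.** Let $\varepsilon$ be the sampling radius and $t$ the bandwidth. Pointwise convergence is proved in [2] for $t\gg\varepsilon^{1/2}$, with rate $O(\varepsilon^{1/5})$. That paper also estimates area from the heat trace. Its discussion asserts that eigenfunctions converge, by appeal to results on random samples [1]. Liu, Prabhakaran and Guo [12] and Williams and Ilieş [17] pointed out the lack of symmetry and modified the operator. We know of no proof of spectral convergence for the original matrix.

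The closest spectral theorems concern kernel Laplacians with one volume per point, which are self-adjoint. Dey, Ranjan and Wang [9] treat a global mesh. Shi and Sun [15] obtain eigenvalue error $O(t^{1/2}+\varepsilon t^{-k/4-3})$ for the point integral method in dimension $k$. Burago, Ivanov and Kurylev [5] obtain $O(t^{1/2}+\varepsilon t^{-1/2})$ for proximity graphs, hence the rate $\varepsilon^{1/2}$, under weaker geometric assumptions than ours. For random samples see [6, 7]. Disagreement between tangent-plane triangulations is familiar in manifold reconstruction, where the aim is to remove it [4].

**Contributions.**

1. On arbitrary samples, no choice of bandwidth guarantees spectral convergence.
2. On separated samples of any manifold, the spectrum converges for $t\gg\varepsilon^{4/3}$. The optimal worst-case rate, both spectral and pointwise, is $\varepsilon^{4/5}$.
3. On generic surfaces in $\mathbb R^3$, the critical exponent for the spectrum is exactly $3/2$, and the eigenvalue error can be made $O(\varepsilon\log(1/\varepsilon))$. At bandwidth $\varepsilon^{3/2}$, the meshes can add a first-order term to the limit operator.

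The main idea is that the leading error of a row is a drift, of size at most $\varepsilon^2t^{-3/2}$. The Delaunay test is almost even in the tilt of the projection plane. Where the surface is curved, two points on opposite sides of a vertex therefore usually see the same triangles around it, and the drifts they receive from it cancel. Trapezoids break this symmetry at the next order.

## 2 The Operator

**2.1 Problem Definition** Let $M\subset\mathbb R^d$ be a smooth, closed, connected $k$-manifold, and let $\Delta=-\operatorname{div}\nabla$. Write $\pi_x$ for the orthogonal projection onto the tangent space $T_x$. A finite set $P\subset M$ is an *$\varepsilon$-sample* if every point of $M$ is within $\varepsilon$ of $P$. It is an *$\varepsilon$-net* if, in addition, its points are at least $\varepsilon/100$ apart. Every $\varepsilon$-sample contains a $2\varepsilon$-net.

Each $p\in P$ is given a $k$-plane $\widehat T_p$ at angle at most $C_0\varepsilon$ from $T_p$. This is the guarantee of the tangent estimation step in [2, Theorem 3.2], run at radius $10\varepsilon$.

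Fix a small constant $\delta$. Project $P\cap B(p,\delta)$ onto $\widehat T_p$ and take a Delaunay triangulation, breaking ties arbitrarily. Let $\mathcal K_p$ consist of the simplices whose vertices come from $B(p,\delta/2)$. Let $a_p(q)$ be the volume of the star of $q$ in $\mathcal K_p$, divided by $k+1$. The PCD Laplace operator is

$$Lf(p)=\frac1t\sum_{q\in P}a_p(q)\,G(p,q)\,\big(f(p)-f(q)\big),\qquad G(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{k/2}} .$$

We let $\varepsilon\to0$ with $t=t(\varepsilon)$. The spectrum of $L$ *converges* to that of an operator $A$ if, in every disc whose boundary avoids the spectrum of $A$, the two eventually have equally many eigenvalues. Algebraic multiplicities are counted. It converges *with error $E$* if, moreover, each eigenvalue of $L$ in the disc is within $O(E)$ of one of $A$.

**2.2 Main Results** Our first result shows that some hypothesis beyond density is needed.

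**Theorem 2.1** *Let $M$ be a surface in $\mathbb R^3$, let $n\ge2$, and let $t(\varepsilon)>0$ be arbitrary. There are $\varepsilon$-samples, with planes $\widehat T_p$ as close to $T_p$ as we wish, for which $n$ eigenvalues of $L$ tend to $0$. If $\varepsilon^{4/3}\ll t\ll1$, the spectrum of $L$ converges to that of $n$ disjoint copies of $M$.*

**Theorem 2.2** *Suppose that $E_1=t+\varepsilon^2t^{-3/2}\to0$. On all $\varepsilon$-samples, $\|LF-\Delta F\|_\infty=O(E_1)\|F\|_{C^4}$. On all $\varepsilon$-nets, the spectrum of $L$ converges to that of $\Delta$ with error $E_1$. The choice $t=\varepsilon^{4/5}$ gives $E_1=O(\varepsilon^{4/5})$.*

Call a surface in $\mathbb R^3$ *generic* if its Gaussian curvature $K$ has $\nabla K\ne0$ wherever $K=0$. By transversality this is an open and dense condition. Set $\ell=1$ if $K$ never vanishes, and $\ell=\log(1/\varepsilon)$ otherwise.

**Theorem 2.3** *Let $M$ be a generic surface, and suppose that*
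$$E_2=t+\ell^2\Big(\frac{\varepsilon^2}{t}+\frac{\varepsilon^3}{t^2}\Big)\to0 .$$
*On all $\varepsilon$-nets, the spectrum of $L$ converges to that of $\Delta$ with error $E_2$. Thus $\ell\varepsilon^{3/2}\ll t\ll1$ suffices, and $t=\ell\varepsilon$ gives error $O(\ell\varepsilon)$.*

In both convergence theorems, normalized eigenvectors approach restrictions of eigenfunctions in mean square.

**Theorem 2.4** *Fix $\tau>0$.*

*(a) On the flat torus $S^1\times S^1\subset\mathbb R^4$ there are $\varepsilon$-nets, with planes arbitrarily close to the tangent planes, that attain the order $E_1$ in both bounds of Theorem 2.2. For $t=\tau\varepsilon^{4/3}$, an eigenvalue of $L$ tends to $1+i/(24\sqrt{2\pi}\,\tau^{3/2})$.*

*(b) On every surface in $\mathbb R^3$ there are a smooth vector field $b\not\equiv0$ and $\varepsilon$-nets such that, with $\widehat T_p=T_p$ and $t=\tau\varepsilon^{3/2}$, the spectrum of $L$ converges to that of $\Delta+b\cdot\nabla$. This differs from the spectrum of $\Delta$.*

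## 3 Convergence of the Spectrum

Put $h=\sqrt t$ and $\eta=\varepsilon^2/t$. In this section $t\to0$ and $t\ge\varepsilon^{8/5}$, so $\varepsilon/h\le h^{1/4}$. Constants may depend on $M$, $\delta$, $C_0$ and a fixed disc containing the spectral parameter $z$.

A function $w\ge0$ on $M$ is *tempered* if $w(x)\lesssim w(y)(1+|x-y|/h)^{O(1)}$. We write
$$\Gamma(x,y)=h^{-k}(1+|x-y|/h)^{-N},$$
where the constant $N$ can be taken as large as needed at each occurrence. For tempered $w$ we then have $\int\Gamma(x,y)w(y)\,dy\lesssim w(x)$.

Every bounded $u$ has a tempered majorant, its Peetre maximal function $u^\sharp(x)=\sup_y|u(y)|(1+|x-y|/h)^{-k-1}$. The Sobolev inequality on balls of radius $h$ gives
$$u^\sharp(x)^2\lesssim\sum_{j\le k}h^{2j-k}\int\frac{|\nabla^ju(y)|^2\,dy}{(1+|x-y|/h)^{2k+2}}.\tag{3.1}$$
The short-time expansion of the heat kernel $H_t$ of $M$ [10, 14] gives
$$|H_t-G|\lesssim t\,\Gamma,\qquad|\nabla^jH_t|+|\nabla^jG|\lesssim h^{-j}\Gamma.\tag{3.2}$$

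**3.1 The Drift of a Row** Projection shortens distances. So every Delaunay simplex meeting the projection of $M\cap B(p,\delta/2)$ has circumradius at most $\varepsilon$, since a larger circumball would contain a projected sample point. Hence the simplices of $\mathcal K_p$ lift to sets of diameter $O(\varepsilon)$ that cover $M\cap B(p,\delta/4)$.

Let $J_p$ be the Jacobian of the projection on these lifts, and $0$ elsewhere. Then $J_p(x)=1+O(\varepsilon^2+|x-p|^2)$. The weights $a_p$ integrate the piecewise linear interpolant, so
$$\mathrm{Err}_p(g):=\sum_qa_p(q)g(q)-\int gJ_p=O(\varepsilon^2)\int\sup_{B(x,4\varepsilon)}\big(|\nabla g|+|\nabla^2g|\big)\,dx.\tag{3.3}$$
Define the *drift* $\mathbf b$ and the integral counterpart $I_p$ of a row by
$$\mathbf b(p)=\frac1t\,\mathrm{Err}_p\big(G(p,\cdot)\,\pi_p(p-\cdot)\big),\qquad I_pF=\frac1t\int G(p,x)\big(F(p)-F(x)\big)J_p(x)\,dx .$$

**Lemma 3.1** *On any $\varepsilon$-sample, $|\mathbf b|\lesssim\eta/h$ and $d_p:=\sum_qa_p(q)G(p,q)=1+O(\eta+t)$. Moreover,*
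$$LF(p)=I_pF+\mathbf b(p)\cdot\nabla F(p)+O(\eta)\big((\nabla F)^\sharp+(\nabla^2F)^\sharp\big)(p),$$
$$I_pF=\Delta F(p)+O(t+\varepsilon)\|F\|_{C^4}.$$

*Proof:* The bounds on $\mathbf b$ and $d_p$ follow from (3.2) and (3.3). The function $F(p)-F(x)-\nabla F(p)\cdot(p-x)$ vanishes to second order at $p$. The first two derivatives of its product with $G(p,x)$ are therefore $O(\Gamma(p,x))((\nabla F)^\sharp+(\nabla^2F)^\sharp)(p)$. Now (3.3) gives the first display.

For the second we use the standard expansion [8]: if $u(p)=0$, then $\int G(p,\cdot)u=-t\Delta u(p)+O(t^2\|u\|_{C^4})$. Apply it to $u=(F(p)-F)J_p$, cut off smoothly away from $p$, and note that $J_p(p)=1+O(\varepsilon^2)$ and $\nabla J_p(p)=O(\varepsilon)$. ∎

Since $\varepsilon\le t+\eta$, this proves the pointwise part of Theorem 2.2. For the rest of this section, $P$ is an $\varepsilon$-net.

**3.2 Comparison with the Heat Kernel** We first construct positive quadrature weights of high order, in the spirit of [13]. They are used only in the analysis.

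**Lemma 3.2** *Let $n_0=8k+40$. There are weights $m_p\asymp\varepsilon^k$ and a partition of $M$ into cells of diameter $O(\varepsilon)$ such that, on each cell, the weights integrate exactly all polynomials of degree less than $n_0$ in tangent coordinates.*

*Proof:* Let $V_p\subset M$ be the Voronoi region of $p$. For a large constant $\Lambda$, group these regions according to the point nearest to $p$ in a maximal $\Lambda\varepsilon$-separated subset of $P$. Each resulting cell $U$ lies between two balls of radius comparable to $\Lambda\varepsilon$.

Our polynomials have comparable supremum and root-mean-square norms on $U$. On each $V_p$ they vary by $O(1/\Lambda)$ times these norms. Hence the functional $g\mapsto\int_Ug-\sum|V_p|g(p)$ equals $\sum|V_p|\psi(p)g(p)$ for a polynomial $\psi=O(1/\Lambda)$. Take $m_p=|V_p|(1+\psi(p))$. ∎

These weights have error $O(\varepsilon^{n_0}\|g\|_{C^{n_0}})$, and they satisfy the analogue of (3.3). Give $\mathbb C^P$ the inner product $\langle\cdot,\cdot\rangle_m$ with these weights, and define
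$$\mathsf Hf(p)=\sum_qm_qH_t(p,q)f(q),\qquad\Xi=I-tL-\mathsf H,\qquad\zeta=1-tz .$$
The matrix $\Xi$ need not be small, because $a_p(q)$ can differ from $m_q$ by a constant factor that depends on $p$. We show that a fixed power of it is small.

Choose $C_1$ so that $(C_1-1)\varepsilon$ exceeds the diameters of all cells and lifted simplices. Let $\operatorname{osc}u(x)$ be the oscillation of $u$ on $P\cap B(x,C_1\varepsilon)$.

**Lemma 3.3** *Let $w$ be tempered.*

*(a) If $|u|\le w$ on $P$, then $|\Xi u(p)|\lesssim\int\Gamma(p,x)\operatorname{osc}u(x)\,dx+(\varepsilon/h+t)\,w(p)$.*

*(b) If $\sum_{j\le2}h^j|\nabla^ju|\le w$ on $M$, then $|\Xi u|\lesssim(\eta+t)\,w$.*

*(c) For small $\varepsilon$, the inverse $R=(\zeta-\Xi)^{-1}$ exists, and $|u|\le w$ implies $|Ru|\lesssim w$.*

*Proof:* We have
$$\Xi u(p)=(1-d_p)u(p)+\sum_qa_p(q)G(p,q)u(q)-\sum_qm_qH_t(p,q)u(q).$$
In case (a), extend $u$ to $M$ by its value at the nearest sample point. Replace the two sums by integrals, one simplex or cell at a time. The errors are as stated, using (3.3) in case (b). The two integrals differ by $O(t)w(p)$, by (3.2). This proves (a) and (b).

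For (c) we use a Doeblin decomposition. Let $|p-q|\le\delta/4$, and work in $\widehat T_p$. Suppose that $x=\sum\lambda_iq_i$ lies in a Delaunay simplex with vertices $q_i\ne q$, circumcenter $o$ and circumradius $r\le\varepsilon$. As $|q-o|\ge r$,
$$\sum\lambda_i|q_i-x|^2=r^2-|x-o|^2\le2\varepsilon|x-q|.$$
By separation this forces $|x-q|\gtrsim\varepsilon$. So the star of $q$ contains a ball of radius comparable to $\varepsilon$, and $a_p(q)\ge c\,m_q$ for a constant $c\in(0,1)$.

Put $U=I-tL-c\mathsf H$. Its rows sum to $1-c+o(1)$. By (3.2) and Lemma 3.1, the negative entries in each row sum to $o(1)$. Also $|U_{pq}|\lesssim m_q\Gamma(p,q)$ for $q\neq p$.

Fix $x\in M$, and let $\nu$ be the exponent with which $w$ is tempered. Use the norm $\max_q|u(q)|(1+|x-q|/\Lambda h)^{-\nu}$. For a large constant $\Lambda$,
$$\|U\|\le\max_p\sum_q|U_{pq}|\,(1+|p-q|/\Lambda h)^\nu\le1-c/2 .$$
In this norm $\Xi$ is bounded, and $\|\Xi\mathsf H\|\lesssim\varepsilon/h+t$ by (a). Since $\Xi=U-(1-c)\mathsf H$, induction gives $\Xi^{j+1}=\Xi U^j+o(1)$ for each fixed $j$. Some fixed power of $\Xi$ thus has norm at most $1/2$. As $\zeta\to1$, the inverse $R$ is bounded, uniformly in $x$. Taking $x=p$ bounds $|Ru(p)|$. ∎

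**3.3 Proof of Theorem 2.2** We move the eigenvalue problem to $L^2(M)$ by heat interpolation, a device used for symmetric matrices in [7]. Let $SF_0=(e^{-t\Delta/2}F_0)|_P$, so that $\mathsf H=SS^*$. Then
$$\det(tL-tz)=\det(\zeta-\Xi)\,\det(I-S^*RS).$$
So the eigenvalues of $L$ in our disc are, with multiplicity, the points where
$$\mathcal A(z)=\zeta t^{-1}(I-S^*RS)$$
is not invertible.

Lemma 3.2, applied to the kernel of $S^*S$, gives $S^*S=e^{-t\Delta}+O(h^{10})$. Put $\Delta_t=(1-e^{-t\Delta})/t$. Using $\zeta R=I+R\Xi$, we obtain
$$\mathcal A(z)=\Delta_t-z+\mathcal E(z),\qquad\mathcal E(z)=-t^{-1}S^*R\,\Xi S+O(h^8).$$

Let $\|F_0\|_s=\|(1+\Delta_t)^{s/2}F_0\|_{L^2}$. Let $\alpha$ be the supremum of $|\langle\mathcal E(z)F_0,Z_0\rangle|$ over $z$ in the disc and
$$\|F_0\|_{3/2}=\|Z_0\|_{1/2}=1.\tag{3.4}$$
Let $\alpha_\lambda$ be the same supremum with $F_0,Z_0$ restricted to the $\lambda$-eigenspace of $\Delta$.

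**Lemma 3.4** *If $\alpha\to0$, the spectrum of $L$ converges to that of $\Delta$. The eigenvalues near $\lambda$ are within $O(t+\alpha_\lambda+\alpha^2)$ of it, and their normalized eigenvectors approach restrictions of $\lambda$-eigenfunctions.*

*Proof:* We use the operator form of Rouché's theorem [11]. It states that if analytic Fredholm families converge in norm, uniformly on a closed disc, to one that is invertible on the boundary, then the total multiplicity of the points of non-invertibility is eventually that of the limit. Here
$$(1+\Delta_t)^{-1/4}\mathcal A(z)(1+\Delta_t)^{-3/4}\ \longrightarrow\ I-(1+z)(1+\Delta)^{-1},\tag{3.5}$$
which proves convergence.

Let $\mathcal A(z)(\phi+\psi)=0$ with $z$ near $\lambda$, where $\phi$ is in the eigenspace and $\psi$ is orthogonal to it. Projecting onto the orthogonal complement gives
$$\|\psi\|_{3/2}\lesssim\|(\Delta_t-z)\psi\|_{-1/2}\le\alpha\|\phi+\psi\|_{3/2},$$
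so $\|\psi\|_{3/2}\lesssim\alpha\|\phi\|_0$. Pairing the equation with $\phi$ now gives $|z-\lambda|\lesssim t+\alpha_\lambda+\alpha^2$. The corresponding eigenvector is $RS(\phi+\psi)$. By Lemma 3.3(b,c) and (3.1), it equals $\phi|_P+o(\|\phi\|_0)$. ∎

Given (3.4), put $F=e^{-t\Delta/2}F_0$ and $Z=e^{-t\Delta/2}Z_0$. By the spectral theorem, $\nabla F$ and $Z$ are bounded in $H^{1/2}(M)$, and their $H^j$ norms are $O(h^{1/2-j})$ for $j\ge1$. Define the tempered functions
$$\widehat F=\sum_{j=0}^2h^j(\nabla^{j+1}F)^\sharp,\qquad\widehat Z=\sum_{j=0}^2h^j(\nabla^jZ)^\sharp .$$
By (3.1),
$$\|\widehat F\|_{L^2}+\|\widehat Z\|_{L^2}\lesssim1,\qquad\|(\nabla^2F)^\sharp\|_{L^2}+\|(\nabla Z)^\sharp\|_{L^2}\lesssim h^{-1/2}.\tag{3.6}$$
For a vector field $\mathbf c$ on $P$, let $\mathcal B[\mathbf c]=\langle R(\mathbf c\cdot\nabla F),Z\rangle_m$. By Lemma 3.3(c),
$$|\mathcal B[\mathbf c]|\lesssim\int w\widehat F\widehat Z\qquad\text{if }|\mathbf c|\le w\text{ and }w\text{ is tempered.}\tag{3.7}$$

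**Lemma 3.5** *We have $\langle\mathcal E(z)F_0,Z_0\rangle=\mathcal B[\mathbf b]+O(h+\eta h^{-1/2})$. On a fixed eigenspace the error is $O(t+\eta)$.*

*Proof:* Recall that $-\Xi/t=L-(I-\mathsf H)/t$. By Lemma 3.2, $(I-\mathsf H)F/t=\Delta_tF+O(h^8)$ on $P$. By (3.2), $\Delta_tF(p)=I_pF+O(h)(\nabla F)^\sharp(p)$. For an eigenfunction, Lemma 3.1 improves the last error to $O(t+\varepsilon)$. Now insert the expansion of $LF$ from Lemma 3.1, and use Lemma 3.3(c) and (3.6). ∎

Since $|\mathbf b|\lesssim\eta/h$, we get $\alpha\lesssim h+\eta/h$ and $\alpha_\lambda\lesssim t+\eta/h=E_1$. Lemma 3.4 completes the proof of Theorem 2.2. ∎

**3.4 Opposite Points See the Same Mesh** Now let $M$ be a surface in $\mathbb R^3$, and put
$$\theta=\varepsilon/h+h,\qquad\omega=\min(1,\theta/|K|).$$
Then $\omega\gtrsim\theta$. Since $\theta\ge h$, the function $\omega$ is tempered with exponent $1$.

Near a point $q$, write $M$ as the graph of $\varphi(u)=\frac12u^TBu+O(|u|^3)$ over $T_q$, so that $\det B=K(q)$. A plane has *slope* $v$ if $(-v,1)$ is normal to it. Project four points $(u_i,\varphi_i)$ of $M$, with $u_i=O(\varepsilon)$, onto such a plane. The vectors $u_i+\varphi_iv$ are linear coordinates of the projected points. Their in-circle determinant is thus a positive multiple of
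$$D(v)=\det\Big[\,1,\ \ u_i+\varphi_iv,\ \ |u_i|^2+\frac{2\varphi_i\,v\cdot u_i-(v\cdot u_i)^2+\varphi_i^2|v|^2}{1+|v|^2}\,\Big]_{i=1}^4.\tag{3.8}$$

**Lemma 3.6** *For each $q\in P$ we can declare some points of this graph "good for $q$", and all other points of $M$ "bad for $q$", so that the following hold.*

*(a) If the point over $y$ is good, so is the point over $-y$. All $p\in P$ within $C_1\varepsilon$ of either point then have the same triangles at $q$ in $\mathcal K_p$.*

*(b) $\int_{\mathrm{bad}}\Gamma(x,q)\,dx\lesssim\omega(q)$.*

*Proof:* By separation and the circumradius bound, Delaunay triangles have area $\gtrsim\varepsilon^2$. Consider the $O(1)$ quadruples formed by a triangle at $q$ with such an area and a fourth sample point, all within $10\varepsilon$ of $q$. For small slopes, the signs of their determinants determine the triangles at $q$, provided that none is zero.

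Fix one quadruple. Let $c_i$ be the cofactors of the last column of (3.8) at $v=0$, and let $A=\sum c_iu_iu_i^T$. Then
$$(1+|v|^2)D(v)=Q(v)+O(\varepsilon^5|v|),\qquad Q(v)=(1+|v|^2)\operatorname{tr}A-v^TAv .$$
The $c_i$ annihilate affine functions. Four distinct points, not all collinear, impose independent conditions on quadratic polynomials. Hence $A\ne0$, and $\|A\|\asymp\varepsilon^4$ by scaling and compactness.

If $|\operatorname{tr}A|\ge\|A\|/4$, the sign of $D$ is constant for small $v$. Otherwise $A$ has eigenvalues of opposite signs and comparable sizes. In that case $Q=\operatorname{tr}A+\varepsilon^4l_1l_2$ in uniformly bi-Lipschitz linear coordinates $l_1,l_2$. Moving the smaller of these coordinates until $Q$ vanishes shows that
$$|Q(v)|\gtrsim\varepsilon^4|v|\operatorname{dist}(v,\mathcal H),\qquad\mathcal H=\{Q=0\}.$$
So $D(v)$ has the same nonzero sign as $Q(v)$ whenever $\operatorname{dist}(v,\mathcal H)\ge C\varepsilon$.

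The planes in (a) have slopes $\pm By+O(\varepsilon+|y|^2)$. Call the point over $y$ good if $|y|$ is less than a small constant and $\operatorname{dist}(By,\mathcal H)\ge C'(\varepsilon+|y|^2)$ for each of the conics $\mathcal H$. Since $Q$ is even, (a) holds for large $C'$.

For small $r$, the bad $y$ with $|y|\le r$ lie within $O((\varepsilon+r^2)/|K(q)|)$ of the conics $B^{-1}\mathcal H$. Their area is therefore $O(r(\varepsilon+r^2)/|K(q)|)$. Summing over $r=2^jh$ bounds the integral in (b) by $O(\theta/|K(q)|)$. It is also $O(1)$. ∎

**Lemma 3.7** *There are functions $\bar{\mathbf b}:M\to\mathbb R^3$ and $e\gtrsim\theta$ such that*
$$|\mathbf b(p)-\bar{\mathbf b}(x)|\lesssim(\eta/h)\,e(x)\qquad\text{for }|p-x|\le C_1\varepsilon .$$
*For tempered $w$ we have $\int ew\lesssim\int\omega w$. If $|Y|+|\nabla Y|\le w$, then $|\int\bar{\mathbf b}\cdot Y|\lesssim\eta\int w$.*

*Proof:* On a triangle $\sigma$ with edge vectors $s$, the quadrature error for a function $g$ is
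$$\frac{|\sigma|}{24}\sum_s\nabla^2g(s,s)+O\big(\varepsilon^5\sup_\sigma|\nabla^3g|\big),$$
where the Hessian may be taken at any vertex. We assign one third of this error to each vertex.

Let $\gamma(y)=y\,(4\pi t)^{-1}e^{-|y|^2/4t}$. If $x$ is good for $q$ and lies over $y\in T_q$, put
$$\mathbf b_q(x)=\frac1t\sum_\sigma\frac{|\pi_q\sigma|}{72}\sum_s\nabla^2\gamma(y)(\pi_qs,\pi_qs),$$
where $\sigma$ runs over the triangles in Lemma 3.6(a). At bad points put $\mathbf b_q(x)=0$. Then $\mathbf b_q$ is odd in $y$. Both $\mathbf b_q(x)$ and the share of $q$ in $\mathbf b(p)$ are $O(\varepsilon^2(\eta/h)\Gamma(x,q))$.

At good $x$, their difference is $O(\theta)$ times this bound. Indeed, the third derivatives and the move from $p$ to $x$ cost a relative error $\varepsilon/h$. Passing from $\widehat T_p$ to $T_q$ costs a relative error $h$, because the planes make an angle $O(\varepsilon+|y|)$ and $x-q=y+O(|y|^2)$. Powers of $|y|/h$ are absorbed by $\Gamma$.

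Now take $\bar{\mathbf b}=\sum_q\mathbf b_q$ and
$$e(x)=\sum_q\varepsilon^2\Gamma(x,q)\big(\theta+\mathbf 1[x\text{ is bad for }q]\big).$$
Lemma 3.6(b) gives $\int ew\lesssim\sum_q\varepsilon^2\omega(q)w(q)\lesssim\int\omega w$.

Finally, the area element over $T_q$ is $1+O(|y|^2)$. By oddness we may subtract the value of $Y$ at $q$, which gains a factor $h$. Thus $|\int\mathbf b_q\cdot Y|\lesssim\varepsilon^2\eta\,w(q)$, and we sum over $q$. ∎

**3.5 Proof of Theorem 2.3** Lemma 3.6 gives no cancellation along the curves $K=0$. The next lemma shows that they cost only logarithms.

**Lemma 3.8** *Let $\mathcal C\subset M$ be a fixed finite union of smooth closed curves, let $h\le\rho\le1/2$, and let $w=\min(1,\rho/\operatorname{dist}(\cdot,\mathcal C))$. Then $\int w\widehat F\widehat Z\lesssim\rho\log^2(1/\rho)$.*

*Proof:* The weight is tempered with exponent $1$, so (3.1) gives $\int w\widehat Z^2\lesssim\int w|Z|^2+h$. For small $r$ we have
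$$\int_{\operatorname{dist}(\cdot,\mathcal C)\le r}|Z|^2\lesssim r\log(1/r)\,\|Z\|_{H^{1/2}}^2 .$$
To see this, straighten $\mathcal C$ locally and split $Z$ at transverse frequency $1/r$. The high part has squared $L^2$ norm $O(r)$. By Cauchy-Schwarz, the low part has squared norm $O(\log(1/r))$ on each line parallel to $\mathcal C$.

Summing over $r=2^j\rho$ gives $\int w\widehat Z^2\lesssim\rho\log^2(1/\rho)$. The same argument applies to $\widehat F$, with $\nabla F$ in place of $Z$. ∎

On a generic surface, $|K|$ is either bounded below or comparable to the distance from the curves $K=0$. Hence $\int\omega\widehat F\widehat Z\lesssim\theta\ell^2$.

Let $u=\mathbf b\cdot\nabla F$ on $P$, and write
$$\zeta\,\mathcal B[\mathbf b]=\langle u,Z\rangle_m+\langle R\,\Xi u,Z\rangle_m.\tag{3.9}$$
By Lemma 3.7, $\operatorname{osc}u\lesssim(\eta/h)e\widehat F$. Lemma 3.3(a) then gives $|\Xi u|\lesssim(\eta/h)\omega\widehat F$, and Lemma 3.3(c) gives the same bound for $R\Xi u$. Comparing sum and integral cell by cell, we also have
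$$\langle u,Z\rangle_m=\int(\bar{\mathbf b}\cdot\nabla F)\overline Z+O(\eta/h)\int e\widehat F\widehat Z .$$
Apply Lemma 3.7 with $Y=\overline Z\,\nabla F$. By (3.6), the first integral is $O(\eta h^{-1/2})$. On a fixed eigenspace it is $O(\eta)$.

Since $\theta\eta/h=\varepsilon^2/t+\varepsilon^3/t^2$, Lemma 3.5 yields
$$\alpha\lesssim h+\eta h^{-1/2}+E_2,\qquad\alpha_\lambda\lesssim E_2 .$$
Finally $\eta^2/h\le\varepsilon^3/t^2$, so $\alpha^2\lesssim E_2$. Lemma 3.4 proves the theorem. ∎

## 4 Counterexamples

**4.1 Proof of Theorem 2.1** A disjoint union of two consistent graph Laplacians is consistent and has a doubled spectrum, as remarked in [5]. We show that local meshing can produce such a union from a single sample.

Start with an $(\varepsilon/2)$-net $P_0$ in general position. This means that no local projection onto a tangent plane $T_p$ has three collinear or four cocircular points, and no distance equals $\delta$ or $\delta/2$. All planes $T$ close to $T_p$ then give the same triangles in $\mathcal K_p$.

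For such a triangle $\sigma$, consider the circular cylinder through its vertices that is perpendicular to $T$. At a vertex $q$, let $\xi(T,\sigma,q)\in T_q$ be the inward unit normal to the curve that the cylinder cuts on $M$.

This vector is analytic in $T$, and we claim that it is not constant. Otherwise, by analyticity, a fixed nonzero vector would be tangent at $q$ to every circular cylinder through the vertices whose axis is transverse to $\sigma$. As the axis approaches a generic direction in the plane of $\sigma$, the cylinder flattens onto that plane. So the vector lies in that plane. But every ellipse through the three vertices is a section of such a cylinder, and these ellipses have no common tangent at $q$.

We can therefore choose, one after another, planes $T_p^1,\dots,T_p^n$ arbitrarily close to each $T_p$, so that at every $q$ the vectors $\xi(T_p^c,\sigma,q)$ with different *colors* $c$ are distinct.

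For small $\rho$, replace each $q$ by the cluster of points $\exp_q(\rho\xi)$, where $\xi$ runs over these finitely many vectors. The result is an $\varepsilon$-sample. Give each point of color $c$ in the cluster of $q$ a plane parallel to $T_q^c$.

Consider the mesh of a point of color $c$ in the cluster of $p$. For $\sigma=q_1q_2q_3\in\mathcal K_p$, put $\xi_i=\xi(T_p^c,\sigma,q_i)$, and let $\sigma'$ have vertices $\exp_{q_i}(\rho\xi_i)$. As $\rho\to0$, the circumdisc of $\sigma'$ tends to that of $\sigma$, so it avoids all other clusters. Any other point $\exp_{q_i}(\rho\xi)$ has power
$$C_i\rho\,(1-\xi\cdot\xi_i)+o(\rho)>0$$
with respect to its circumcircle, where $C_i>0$. So $\sigma'$ is in the mesh, and all its vertices have color $c$. The triangles $\sigma'$ exhaust the area in the limit. Thus, in the limit, each point gives weight only to points of its own color.

The limit matrix preserves the functions that depend only on cluster and color. On these it acts as $L^1\oplus\dots\oplus L^n$, where $L^c$ is the operator of $P_0$ with the planes $T_p^c$. On the quotient it is diagonal, with entries of the form $d_p/t$.

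Each $L^c$ has the eigenvalue $0$. If $\varepsilon^{4/3}\ll t\ll1$, then Theorem 2.2 applies to each $L^c$, and $d_p/t\to\infty$. For each $\varepsilon$, it remains to choose $\rho$ small enough and use the continuity of eigenvalues. ∎

**4.2 Proof of Theorem 2.4(a)** Let $M=\{(e^{ix_1},e^{ix_2})\}$, and let $P$ be the square grid of angular spacing $\varepsilon$, where $2\pi/\varepsilon$ is an integer. At $p=(1,1)$, choose the plane for which the orthogonal projection is
$$\big(\cos\vartheta\sin x_1+\sin\vartheta\cos x_2,\ \ \cos\vartheta\sin x_2+\sin\vartheta\cos x_1\big).$$
Carry this plane and its mesh to the other grid points by translations of the torus. The functions $e^{ijx_1}$ are then eigenvectors of $L$, with eigenvalues $z_j$.

The grid square with center $x$ projects to a parallelogram. For small $\vartheta>0$, the inner product of its sides has the sign of $-\sin(x_1+x_2)$. The Delaunay triangulation cuts each parallelogram along its shorter diagonal. It thus uses the diagonal $(1,1)$ where $x_1+x_2>0$, and the other diagonal where $x_1+x_2<0$. Since $\vartheta$ can be arbitrarily small, we may compute with these diagonals and $\vartheta=0$.

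A square gives $1/3$ of its area to each end of its diagonal and $1/6$ to each other vertex. This is the rule with equal weights, plus or minus $1/12$ of the mixed difference. The equal weights produce no drift, by symmetry. Passing to a Riemann integral in the mixed differences, we get
$$\mathbf b=\frac{(1+o(1))\,\varepsilon^2}{12t}\int_{\mathbb R^2}\operatorname{sgn}(x_1+x_2)\,\partial_1\partial_2(-\gamma)\,dx+o(t)=\frac{\varepsilon^2\,(1,1)}{24\sqrt{2\pi}\,t^{3/2}}+o(E_1).$$
By Lemma 3.1, $z_j=I_pe^{ijx_1}+ij\mathbf b_1+O(\eta)$. This gives the stated limit of $z_1$ when $t=\tau\varepsilon^{4/3}$.

For the rate, we use $4(1-\cos x_1)-(1-\cos2x_1)=x_1^4/2+O(x_1^6)$. It gives
$$4(z_1-1)-(z_2-4)=6t+2i\mathbf b_1+o(E_1).$$
Hence $|z_1-1|+|z_2-4|\gtrsim E_1$. This bounds both the spectral and the pointwise error from below. ∎

**4.3 Proof of Theorem 2.4(b)** Here $h\asymp\varepsilon^{3/4}$ and $\eta\asymp\varepsilon^{1/2}$. Thus $\eta^2/h\asymp\varepsilon^{1/4}$ and $\eta h^{-1/2}\asymp\varepsilon^{1/8}$ tend to $0$.

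**The sample.** Every closed surface in $\mathbb R^3$ has a region where $K>0$. This region contains a non-umbilic point or is spherical. In either case there is a small disc $\Omega$ with curvature-line coordinates, principal frame $e_1,e_2$, and principal curvatures $0<\kappa_1\le\kappa_2$. Fix a smooth nonzero $\chi:M\to[0,1/4]$ supported inside $\Omega$.

Let $\mathcal L=\{(i+j\sqrt2,\,i-j\sqrt2):i,j\in\mathbb Z\}$. Every axis-parallel rectangle of area $a$ contains
$$a/\det\mathcal L+O(\log(2+a))\tag{4.1}$$
points of $\mathcal L$ [16]. As *centers*, take the points of $\Omega$ with coordinates in $\Lambda\varepsilon\mathcal L$, where the constant $\Lambda$ keeps them $100\varepsilon$ apart. Their density is $\nu/\varepsilon^2$ for a smooth function $\nu>0$.

Put $s=\varepsilon/10$. At a center $x$, let $r_\pm=s(\chi(x)\pm\frac12)$ and $r'_\pm=(s^2-r_\pm^2)^{1/2}$. Place four sample points on $M$ over the vertices $(r_+,\pm r_+')$ and $(r_-,\pm r_-')$ of a trapezoid in $T_x$. These vertices lie on a circle of radius $s$.

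Complete the net with a maximal $s$-separated subset of the complement of the balls $B(x,3s)$. Following the idea of [3], move the added points one at a time, by at most $s/4$, to achieve $|D(0)|\ge c\varepsilon^4$ for all quadruples of diameter at most $20\varepsilon$ other than the trapezoids.

This is possible for small $c$. Each step involves $O(1)$ triples of points already placed. After rescaling by $\varepsilon$, each triple gives a polynomial of degree at most two in the new point. By separation its coefficients are not all small, so the excluded area tends to $0$ with $c$. Changing the base point in (3.8) by $O(\varepsilon)$ changes $D(0)$ by only $O(\varepsilon^5)$.

It follows that, near any point, the meshes of all $p$ within a small fixed distance agree, except for the diagonals of the trapezoids.

**The choice of diagonal.** Define
$$\Psi(g)=\frac{g(r_+,r_+')-g(r_+,-r_+')}{2r_+'}-\frac{g(r_-,r_-')-g(r_-,-r_-')}{2r_-'} .$$
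This functional annihilates affine functions of $u=(u_1,u_2)$ and functions even in $u_2$. Also
$$\Psi(u_1u_2)=s,\qquad\Psi(u_1^2u_2)=-\Psi(u_2^3)=2s^2\chi.\tag{4.2}$$
The two triangulations of the trapezoid give quadrature rules that differ from their average by $\pm\beta\Psi$, where $\beta=sr_+'r_-'/3$. The Delaunay triangulation is the one whose rule gives the smaller value to the squared norm in the projection plane.

Subtract the constant $s^2$ from the last column of (3.8), and use (4.2). We find that the plus sign is chosen when
$$2s^2\chi(\kappa_1-\kappa_2)v_2-2sv_1v_2+O\big(s(\varepsilon+|v|)^3\big)$$
is negative, and the minus sign when it is positive. If $p$ lies over $y\in T_x$, then $v_i=\kappa_iy_i+O(|y|^2)$. So the sign chosen by $p$ is that of
$$(y_1-y_0)\,y_2+O\big((\varepsilon+|y|)^3\big),\qquad y_0=s\chi\,(1-\kappa_2/\kappa_1).\tag{4.3}$$

**The drift.** By Lemma 3.1, $\mathbf b(p)=t^{-1}\sum_qa_p(q)G(p,q)\pi_p(p-q)+o(1)$. We split $a_p$ into the rule $\bar a_p$, which averages the two diagonals of each trapezoid, and the corrections $\pm\beta\Psi$.

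The triangles used by $\bar a_p$ near $q$ do not depend on $p$, for $p$ within a small fixed distance. Their planes make angles $O(\varepsilon)$ with $T_q$. Hence $\bar a_p(q)=\bar a_q(q)(1+O(\varepsilon^2+|p-q|^2))$. This part of the drift is therefore
$$-2\nabla\varrho(p)+O(h),\qquad\varrho(x)=\sum_q\bar a_q(q)G(x,q).$$
The same comparison, with (3.3) for the sample point nearest to $x$, gives
$$|\nabla^j(\varrho-1)|\lesssim\eta h^{-j}.\tag{4.4}$$

We turn to the corrections. Their sum is always $O(\eta/h)$. Let $\rho=h\log(1/h)$. Centers farther than $\rho$ from $p$ contribute $o(1)$ in total. Suppose that $p\in\Omega$ is at distance at least $\rho$ from $\partial\Omega$.

Freeze the metric, the frame, $\chi$ and the curvatures at $p$. The vectors $y$ then run over a translated copy of $\mathcal L$, rescaled along the axes, with density $\nu(p)/\varepsilon^2$. Up to a total error $O(h+\eta)$, each center contributes $\pm f(y)$, where
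$$f(y)=t^{-1}\beta\,\Psi\big(\gamma(y-\cdot)\big),\qquad|\nabla^jf(y)|\lesssim(\eta^2/h)\,h^{-j}(1+|y|/h)^{-N}.$$

By (4.3), the sign is that of $(y_1-y_0)y_2$ unless one of these two factors is $O(\rho^{3/2})$. By (4.1) there are $O(\rho^{5/2}/\varepsilon^2)$ such exceptions. They contribute $O(\varepsilon^{1/8}\log^3(1/\varepsilon))$.

On each of the four quadrants of constant sign, we compare the sum with the integral by the Koksma-Hlawka argument. That is, we write $f(y)$ as an integral of $\partial_1\partial_2f$ over the outward quadrant with corner $y$, exchange the order of summation and integration, and apply (4.1). The error is at most a constant times
$$\int|\partial_1\partial_2f|\,\log(2+|y|/\varepsilon)\,dy\lesssim(\eta^2/h)\log(1/\varepsilon)=o(1).$$
So the corrections add up to
$$\frac{\nu\beta}{\varepsilon^2t}\,\Psi\big(\Theta(u_1-y_0,u_2)\big)+o(1),\qquad\Theta(u)=\int\operatorname{sgn}(y_1y_2)\,\gamma(y-u)\,dy .$$

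The component $\Theta_2$ is even in $u_2$, so $\Psi$ annihilates it. With $g(r)=(4\pi t)^{-1/2}e^{-r^2/4t}$, the other component is
$$\Theta_1(u)=8t\,g(u_1)\int_0^{u_2}g=\frac2\pi\Big(u_2-\frac{3u_1^2u_2+u_2^3}{12t}\Big)+O\big(|u|^5/t^2\big).$$
By (4.2) and the value of $y_0$, the corrections add up to $b(p)+o(1)$, where
$$b=-\frac{\nu\beta s^2\chi}{3\pi\varepsilon^2t^2}\Big(\frac{3\kappa_2}{\kappa_1}-1\Big)e_1 .$$
This field is smooth and not identically zero. It does not depend on $\varepsilon$, because $\beta s^2$ and $\varepsilon^2t^2$ are both proportional to $\varepsilon^5$.

**The limit.** We have shown that $\mathbf b=b-2\nabla\varrho+\mathbf c$. Here $\mathbf c=O(\eta/h)$ within distance $\rho$ of $\partial\Omega$, and $\mathbf c=o(1)$ uniformly elsewhere. By (3.7) and Lemma 3.8,
$$|\mathcal B[\mathbf c]|\lesssim o(1)+\eta\log^3(1/h)=o(1).$$

Let $u=(b-2\nabla\varrho)\cdot\nabla F$. By (4.4) and Lemma 3.3(b), $|\Xi u|\lesssim(\eta^2/h)\widehat F$. Likewise, $\langle u,Z\rangle_m=\int u\overline Z+O(\eta^2/h)$. Integration by parts and (3.6) give
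$$\int(\nabla\varrho\cdot\nabla F)\overline Z=-\int(\varrho-1)\operatorname{div}(\overline Z\,\nabla F)=O(\eta h^{-1/2}).$$
Splitting $\mathcal B$ as in (3.9) and using Lemma 3.5, we conclude that
$$\langle\mathcal E(z)F_0,Z_0\rangle=\int(b\cdot\nabla F)\overline Z+o(1),$$
uniformly under (3.4). The left side of (3.5) therefore converges in norm to
$$(1+\Delta)^{-1/4}(\Delta+b\cdot\nabla-z)(1+\Delta)^{-3/4}.$$
The operator Rouché theorem gives the claimed convergence.

Finally, the eigenvalues $z_j$ of the Laplace-type operator $\Delta+b\cdot\nabla$ satisfy the heat trace expansion [10]
$$\sum_je^{-rz_j}=\frac{\operatorname{area}(M)}{4\pi r}+\frac1{4\pi}\int_M\Big(\frac K3-\frac{|b|^2}4\Big)+O(r),\qquad r\to0 .\tag{4.5}$$
Since $b\not\equiv0$, the spectrum differs from that of $\Delta$. ∎

## 5 Discussion

The two failures affect the two invariants that [2] proposes to read from the heat trace. The limit spectrum in Theorem 2.1 reports $n$ times the true area. By (4.5), the limit spectrum in Theorem 2.4(b) reports the true area but too little total curvature. Thinning the sample to a net and keeping $t$ above the relevant threshold prevents both.

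In Theorems 2.1 and 2.4(a) we chose the errors in the tangent planes, although they can be arbitrarily small. We do not know whether the spectrum can be repeated when all tangent planes are exact.

We also leave open whether the factor $\ell$ is needed in Theorem 2.3, and what the critical exponent is for generic manifolds of higher dimension. Theorem 2.2 shows that bandwidths above $\varepsilon^{4/3}$ suffice there. The cancellation in Lemma 3.6 suggests that smaller ones do too.
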